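# Smooth Quasiconvex Functions and Their Minimization at the Accelerated Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the accelerated rate of convex programming extends to sufficiently smooth quasiconvex functions. We consider unconstrained problems with a minimizer in a known ball, and assume that the direction of a lower subgradient, or any normal to the level set, is available at each point. An algorithm is given whose $k$th iteration uses $O(\log k)$ such directions. If the derivatives of orders two to four are bounded on a larger ball, its error after $k$ iterations is $O(k^{-2})$. The constant depends on the radius, the derivative bounds, and the norm of the Hessian at the minimizer, but not on the dimension. If the derivatives up to order 120 are bounded, the dependence on the Hessian disappears. Up to logarithms, this rate is optimal among deterministic first-order methods. It is unattainable by deterministic methods if the third derivative is only Hölder continuous with an exponent less than one.

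**Key Words.** Quasiconvex functions, lower subgradients, deep cuts, accelerated gradient methods, oracle complexity.

## 1. Introduction

Plastria (Ref. 1) observed that a linear minorant is useful for minimization as soon as it is valid at the points of lower function value. He proved that every Lipschitz quasiconvex function on $E^n$ has such minorants, and he extended Kelley's method accordingly. He also remarked that shorter lower subgradients improve the method. This raises two questions. How does the length required of a lower subgradient compare with the length of the gradient? And can quasiconvex functions be minimized as fast as convex ones?

We are concerned with rates that do not depend on the dimension. For Lipschitz functions, the second question has a positive answer. The normalized method of Nesterov (Ref. 2) has error $O(k^{-1/2})$ after $k$ steps, as in the convex case; see also Kiwiel (Ref. 3). With a Lipschitz gradient, the same method gives $O(k^{-1})$ (Refs. 2 and 4). Convex functions then admit the accelerated rate $O(k^{-2})$ (Ref. 5), which is optimal (Ref. 6).

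Acceleration has been extended to *quasar-convex* functions (Refs. 7–9). These satisfy
$$\langle\nabla f(y),y-x^*\rangle\ge\gamma\,(f(y)-f(x^*))\tag{1}$$
for a minimizer $x^*$ and a fixed $\gamma>0$. Other recent rates rely on strong quasiconvexity (see, e.g., Ref. 10). A general quasiconvex function has neither property, since it may have nonoptimal stationary points and even plateaus. We know of no earlier bound better than $O(k^{-1})$ for the general class, however many bounded derivatives are assumed.

We prove that smoothness alone restores acceleration for unconstrained problems. A single algorithm, which needs only normals to level sets and a bound on the distance to a minimizer, has the following errors.

- With bounded derivatives up to order $q\ge4$, the error is $O(k^{-2q/(q+2)})$, uniformly over the class.
- With $q=4$, the error is $O(k^{-2})$, with a constant that also depends on $\|\nabla^2f(x^*)\|$. The Hessian may be singular or zero.
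- With $q=120$, the error is $O(k^{-2})$, uniformly over the class.

The reason is a rigidity of convex level sets. Positive curvature in one direction forces a quasiconvex function to be almost convex in all directions. A controlled multiple of the gradient then satisfies Plastria's inequality at $x^*$. Where such curvature is absent, the cut through the current point is deep, or a line search makes progress.

Section 2 gives the definitions and reduces the problem to the plane. Section 3 establishes the properties just described. Section 4 contains the algorithm, its rate, and the lower bounds. Section 5 gives an application, and Section 6 lists some open problems.

## 2. Normals, Depth, and Plane Sections

We write $E^n$ for Euclidean space. A function $f:E^n\to E$ is *quasiconvex* if all its level sets $\{x\mid f(x)\le t\}$ are convex. A vector $y^0$ is a *lower subgradient* of $f$ at $y$ (Ref. 1) if
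$$\langle x-y,y^0\rangle+f(y)\le f(x),\qquad\text{whenever } f(x)<f(y).\tag{2}$$

We call a unit vector $e$ a *normal* at $y$ if
$$\langle e,x-y\rangle\ge0\quad\text{implies}\quad f(x)\ge f(y).$$
The direction of any nonzero lower subgradient is a normal. A continuous quasiconvex function has a normal at every point, by separation from the open strict level set. If $\nabla f(y)\ne0$, the only normal is $\nabla f(y)/\|\nabla f(y)\|$.

An *oracle call* at $y$ returns $f(y)$ and an arbitrary normal. For a *pseudoconvex* function, that is, a differentiable quasiconvex function whose stationary points are all minimizers, an evaluation of $f$ and $\nabla f$ suffices.

**Assumption $(A_q)$.** Here $q\ge4$ is an integer. The function $f:E^n\to E$ is quasiconvex and of class $C^q$. It attains its minimum $f^*$ at a point $x^*$ with $\|x^*\|\le R$, and
$$R^j\|\nabla^jf(x)\|\le M,\qquad 2\le j\le q,\quad\|x\|\le8R,$$
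where $R,M>0$.

Derivatives are measured in the operator norm. We put
$$h=R^2\|\nabla^2f(x^*)\|/M\in[0,1].$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line. In Sections 2 and 3, we assume $(A_q)$ and rescale $x$ and $f$ so that
$$R=1,\qquad M=3^{-q}.$$

Let $\|y-x^*\|\le3$, and suppose that the *gap* $\Delta=f(y)-f^*$ is positive. For any unit vector $e$, define the *plane section*
$$G(u,v)=f\big(x^*+u(y-x^*)+ve\big)-f^*.$$
It is nonnegative and quasiconvex, with $G(0,0)=0$ and $G(1,0)=\Delta$. Hence it is nondecreasing along rays from the origin. Its partial derivatives of orders $2,\dots,q$ are bounded by 1 on $[-2,2]\times[-1,1]$. In particular, $\Delta\le1/2$. We write
$$a(u)=G_{vv}(u,0),\qquad A=\max\{a(1),\sqrt\Delta\}\le1.$$
Since $G(u,v)\le G(u,v)+G(u,-v)$, Taylor's formula gives
$$G(u,v)\le2G(u,0)+a(u)v^2+v^4/12,\qquad0\le u\le1,\quad|v|\le1.\tag{3}$$

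When $e$ is a normal at $y$, its *depth* is
$$D=\langle e,y-x^*\rangle>0.$$
The vector $\lambda e$ satisfies (2) at $x=x^*$ exactly when $\lambda\ge\Delta/D$. The definition of a normal gives
$$G(u,v)\ge\Delta,\qquad\text{whenever } v\ge(1-u)D.\tag{4}$$
Equality holds at $(1,0)$. Differentiation along the line $v=(1-u)D$ therefore yields
$$G_u(1,0)=D\,G_v(1,0).\tag{5}$$
If $D\le1$, we also obtain
$$\Delta\le G(0,D)\le D^2/2.\tag{6}$$

We shall use the following standard interpolation inequality. Let $T\subset S$ be compact convex sets with nonempty interior in $E$ or $E^2$, and let $F$ be of class $C^m$. Then
$$\max_{|\gamma|\le m}\sup_S|\partial^\gamma F|\le C(m,S,T)\Big(\sup_T|F|+\max_{|\gamma|=m}\sup_S|\partial^\gamma F|\Big).\tag{7}$$
To see this, subtract a Taylor polynomial of degree $m-1$ and use the equivalence of norms on such polynomials.

**Lemma 2.1.** Suppose that $G(1,v)\le\theta$ for $|v|\le\ell$, where $0<\ell\le1$. Then, for $0<u\le1$ and $0<s\le1$,
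$$|a(u)|\le C\big(\theta(u\ell)^{-2}+(u\ell)^2\big),\qquad a(0)\le C\big(\theta(s\ell)^{-2}+(s\ell)^2+s^{q-2}\big).$$

**Proof.** By quasiconvexity, $0\le G\le\theta$ on the triangle with vertices $(0,0)$ and $(1,\pm\ell)$. For the first estimate, apply (7) to $\zeta\mapsto G(u,u\ell\zeta)$, with $S=T=[-1,1]$ and $m=4$. For the second, apply (7) to $\xi\mapsto a(s\xi)$, with $S=[0,1]$, $T=[1/2,1]$, and $m=q-2$, and use the first estimate on $T$. □

**Lemma 2.2.** Every plane section satisfies
$$|a(u)|\le CA\quad(1/2\le u\le1),\qquad a(0)\le CA^{1-2/q}.\tag{8}$$
Moreover, there is a constant $c_0\in(0,1]$ such that, with
$$w=c_0\,\Delta^{1/2}A^{1/q-1/2},\tag{9}$$
we have $w\le\sqrt A$ and
$$G(u,v)\le\Delta,\qquad0\le u\le1,\quad|v|\le(1-u)w.\tag{10}$$
If $e$ is a normal at $y$, then $D>w$.

**Proof.** Let $\ell=(\Delta/A)^{1/2}$. Since $\Delta\le A^2$, we have $\ell^2\le A$ and $\ell^4\le\Delta$. By (3), $G(1,v)\le4\Delta$ for $|v|\le\ell$. Lemma 2.1, with $s=A^{1/q}$, gives (8).

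Next, $w\le\ell\le\sqrt A$. For $|v|\le w$, (3) and (8) give
$$G(0,v)\le(Cc_0^2+1/12)\Delta<\Delta,$$
if $c_0$ is small. Quasiconvexity now implies (10), and (4) implies $D>w$. □

## 3. Properties of Smooth Quasiconvex Functions

The Hessian of a quasiconvex function is nonnegative on directions orthogonal to the gradient (Arrow and Enthoven, Ref. 11). Otherwise, the function would have a strict local maximum on a line. Our first theorem applies this fact on both sides of a valley. It is related to the result of Debreu and Koopmans (Ref. 12) that quasiconvexity of a separable sum forces convexity properties on its terms. No separability is needed here.

**Theorem 3.1.** Let $F:E^2\to E$ be quasiconvex and of class $C^4$. Suppose that its partial derivatives of orders 2, 3, and 4 are bounded by $N\ge1$ on $\{0\}\times[-1,1]$, and that $F_{vv}(0,0)\ge1/2$. Then, at the origin,
$$F_{uu}\ge-C(N)\big(|F_u|+F_v^2\big).$$

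**Proof.** In this proof, constants depend only on $N$. With all derivatives taken at the origin, put
$$b=F_v,\qquad\lambda=-F_{uv}/F_{vv},\qquad p=F_u+\lambda b.$$
Then $|\lambda|\le2N$. The function $\tilde F(u,v)=F(u,v+\lambda u)$ is quasiconvex, and its derivatives of orders 2 to 4 are bounded by $C$ on the same segment. At the origin,
$$\tilde F_u=p,\qquad\tilde F_{uv}=0,\qquad\tilde F_{uu}=F_{uu}-\lambda^2F_{vv}.$$

We claim that
$$\tilde F_{uu}(0,0)\ge-Cr^2,\qquad\text{whenever } r>0 \text{ and } r^2\ge|p|+64b^2.\tag{11}$$
For $r>1/(4N)$, this follows from the derivative bounds. Otherwise, $\tilde F_{vv}(0,v)\ge1/4$ for $|v|\le r$. At both points $(0,\pm r)$, we then have
$$|\tilde F_v|\ge r/4-|b|\ge r/8,\qquad|\tilde F_{uv}|\le Cr,\qquad|\tilde F_u|\le|p|+Cr^2\le Cr^2.$$
Thus, at each of them, the gradient is orthogonal to a vector $(1,\mu)$ with $|\mu|\le Cr$. Consequently,
$$\tilde F_{uu}\ge-2\mu\tilde F_{uv}-\mu^2\tilde F_{vv}\ge-Cr^2\qquad\text{at }(0,\pm r).$$
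Since $\tilde F_{uuvv}$ is bounded, the mean of these two values differs from $\tilde F_{uu}(0,0)$ by at most $Cr^2$. This proves (11).

Letting $r^2$ decrease to $|p|+64b^2$, we obtain
$$F_{uu}\ge\lambda^2/2-C\big(|F_u|+|\lambda b|+b^2\big).$$
The result follows from $C|\lambda b|\le\lambda^2/2+C^2b^2/2$. □

Call a plane section *curved* if $a(1)\ge\sqrt\Delta$, and *flat* otherwise. In the next theorem, $e$ need not be a normal.

**Theorem 3.2.** Every curved section satisfies
$$G_u(1,0)\ge cA^{4/q}\Delta,\qquad|G_{vv}(1,v)|\le CA\quad(|v|\le\sqrt A).$$

**Proof.** Here $A=a(1)$. Put $s=A^{2/q}$, so that $\sqrt A\le s\le1$, and let
$$F(\xi,\zeta)=A^{-2}G(1+s\xi,\sqrt A\,\zeta).$$
By (3) and (8), $0\le F\le C$ on $[-1/2,0]\times[-1,1]$. Its derivatives of order $q$ are bounded there by $A^{-2}s^q=1$. By (7), all its derivatives up to order $q$ are bounded there by a constant. This proves the second assertion.

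Since $F_{\zeta\zeta}(0,0)=1$, there is a constant $c_1\le1/2$ such that $F_{\zeta\zeta}\ge1/2$ on $[-c_1,0]\times[-c_1,c_1]$. Write
$$\psi(u)=G(u,0),\qquad b(u)=G_v(u,0).$$
We have $\psi'\ge0$ on $[0,1]$. Theorem 3.1, applied to $F$ at the points $(\xi,0)$, gives
$$\psi''(u)\ge-C_1\left(\frac{\psi'(u)}{s}+\frac{b(u)^2}{As^2}\right),\qquad1-c_1s\le u\le1.\tag{12}$$

Let $\tau_0=c_2s$, where $c_2=\min\{c_1,1/(4C_1)\}$. For $0\le\tau\le\tau_0$, we have $\tau w\le c_1\sqrt A$, and so $G_{vv}(1-\tau,v)\ge A/2$ for $|v|\le\tau w$. By (10), $G(1-\tau,\pm\tau w)\le\psi(1)$. Therefore,
$$\psi(1)-\psi(1-\tau)\ge|b(1-\tau)|\,\tau w+A\tau^2w^2/4.\tag{13}$$

Set $\Gamma=Aw^2\tau_0/4$. By (13) with $\tau=\tau_0$, there is a point of $[1-\tau_0,1]$ at which $\psi'\ge\Gamma$. Let $u_1$ be the largest such point. If $u_1=1$, then $\psi'(1)\ge\Gamma$.

If $u_1<1$, then $0\le\psi'\le\Gamma$ on $[u_1,1]$, and (13) gives $|b|\le\Gamma/w$ there. Hence
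$$\frac{b^2}{As^2}\le\frac{\Gamma\tau_0}{4s^2}\le\frac\Gamma s.$$
By (12), $\psi''\ge-2C_1\Gamma/s$ on $[u_1,1]$, and so
$$\psi'(1)\ge\Gamma(1-2C_1c_2)\ge\Gamma/2.$$
Finally, (9) gives $\Gamma=c_0^2c_2A^{4/q}\Delta/4$. □

**Corollary 3.1.** Let $q=4$ and $h>0$. There is an absolute constant $c>0$ such that
$$\langle\nabla f(y),y-x^*\rangle\ge ch^2(f(y)-f^*),$$
whenever $\|y-x^*\|\le3$ and $f(y)-f^*\le ch^4$.

**Proof.** We may assume that $\Delta>0$. Take for $e$ an eigenvector of $\nabla^2f(x^*)$ for its largest eigenvalue. Then $a(0)=h/81$, and (8) gives $A\ge c'h^2$. If $c$ is small, then $\sqrt\Delta<c'h^2$, so the section is curved. Apply Theorem 3.2. □

Thus, a single positive eigenvalue at the minimizer implies (1) at all low points of the ball. Some restriction on the level is necessary. For $\rho>0$, the quasiconvex function $3x^4-8\rho x^3+6\rho^2x^2$ has positive second derivative at its minimizer 0, but it is also stationary at $\rho$.

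We turn to flat sections. If a line search along the normal makes no progress, the level set has an approximate corner. We show that no Taylor term of low order can dominate at such a corner. Odd and even terms are excluded for different reasons. A similar distinction appears in the study of quasiconvex polynomials in Ref. 13.

**Theorem 3.3.** Let $q=120$, let $e$ be a normal at $y$, and suppose that the section is flat. Suppose also that $D\le d\le\Delta^{1/4}$ and
$$G(1,-t)\ge(1-d^2)\Delta,\qquad0\le t\le d^{61/60}.\tag{14}$$
Then $\Delta\le Cd^4$.

**Proof.** Put $\beta=\Delta^{1/120}$ and $\alpha=w/d$. Since $A=\sqrt\Delta$, we have $w=c_0\Delta^{1/4}\beta^{1/2}$. Lemma 2.2, the hypothesis on $d$, and (6) give
$$c_0\beta^{1/2}\le\alpha\le1,\qquad d^2\le\beta^{60},\qquad\beta w\le d^{61/60}.\tag{15}$$

On the square $S=[-1,1]^2$, define the quasiconvex function
$$P(\tau,\zeta)=\Delta^{-1}G(1-\beta\tau,\beta w\zeta)-1.$$
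Then $P(0,0)=0$. By (10),
$$-1\le P\le0\qquad\text{on the triangle }|\zeta|\le\tau\le1.\tag{16}$$
The derivatives of $P$ of order 120 are bounded by 1 on $S$. By (7), its derivatives of lower order are bounded by $C$ on $S$.

We also have
$$P(\rho\tau,\rho)\ge0,\qquad P(-\rho\tau,-\rho)\ge-d^2,\qquad0\le\tau\le\alpha,\quad0<\rho\le1.\tag{17}$$
The first inequality follows from (4), because $\tau D\le w$. For the second, monotonicity along rays gives $G(u,v)\ge G(1,v/u)$ for $u\ge1$. By (15), we may then apply (14).

Let $P_1,\dots,P_4$ be the homogeneous Taylor terms of $P$ at the origin. Put
$$N_0=d^2,\qquad N_j=\max_S|P_j|,\quad1\le j\le4.$$
Choose a constant $N_5\ge\max\{1,N_1,\dots,N_4\}$ such that the Taylor remainder is at most $N_5\rho^5$ in absolute value on $\rho S$, for $0<\rho\le1$. For $1\le i\le4$, let
$$\Sigma_i(\rho)=\sum_{0\le j\le5,\ j\ne i}N_j\rho^j.$$

Let $i$ be odd. The two inequalities in (17) give
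$$\rho^i|P_i(\tau,1)|\le\Sigma_i(\rho),\qquad0\le\tau\le\alpha.$$
A polynomial of degree at most $i$ that is bounded by 1 on $[0,\alpha]$ has coefficients bounded by $C\alpha^{-i}$. Hence
$$N_i\rho^i\le C\alpha^{-i}\Sigma_i(\rho),\qquad i=1,3.\tag{18}$$

Let $i$ be even, and let $\xi=(1,\zeta)$ with $|\zeta|\le1$. By (16), $\rho^iP_i(\xi)\le\Sigma_i(\rho)$. By quasiconvexity, at least one of $P(\rho\xi)$ and $P(-\rho\xi)$ is nonnegative, so $\rho^iP_i(\xi)\ge-\Sigma_i(\rho)$. Hence
$$N_i\rho^i\le C\Sigma_i(\rho),\qquad i=2,4.\tag{19}$$

Now let $(\bar N_j)_{j=0}^5$ be the least log-concave positive sequence that majorizes $(N_j)$. Then $\bar N_0=N_0$, $\bar N_5=N_5$, and $\bar N_j\le N_5$. The ratios $\rho_j=\bar N_{j-1}/\bar N_j$ satisfy
$$0<\rho_1\le\dots\le\rho_5\le1.$$
If $\rho_i<\rho_{i+1}$, then minimality gives $\bar N_i=N_i$. At $\rho=(\rho_i\rho_{i+1})^{1/2}$, the terms $\bar N_j\rho^j$ decrease on both sides of $j=i$, with successive ratios at most $(\rho_i/\rho_{i+1})^{1/2}$. Therefore,
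$$\Sigma_i(\rho)\le5(\rho_i/\rho_{i+1})^{1/2}N_i\rho^i.$$
Comparison with (18) and (19) yields
$$\rho_4\ge c\rho_5,\qquad\rho_3\ge c\alpha^6\rho_4,\qquad\rho_2\ge c\rho_3,\qquad\rho_1\ge c\alpha^2\rho_2.$$
These inequalities are trivially true when the two ratios concerned are equal. Multiplying, we find
$$d^2/N_5=\rho_1\cdots\rho_5\ge c\alpha^{20}\rho_5^5.$$
By (15), $\rho_5\le C\beta^{10}$. It follows that
$$N_j\le N_5\rho_5\le C\beta^{10},\qquad1\le j\le4.$$

Finally, take $\ell=\Delta^{1/4}/\beta=\beta^{29}$. Then $\ell/(\beta w)=c_0^{-1}\beta^{-5/2}$ and $\ell^5\le\Delta$. For $|v|\le\ell$, Taylor's formula for $G(1,\cdot)$ gives
$$G(1,v)\le\Delta+\Delta\sum_{j=1}^4N_j\big(c_0^{-1}\beta^{-5/2}\big)^j+\ell^5\le C\Delta.$$
Lemma 2.1, with $s=\beta$, now gives $a(0)\le C\sqrt\Delta$. By (3), (6), and $d^2\le\sqrt\Delta$,
$$\Delta\le a(0)d^2+d^4/12\le C\sqrt\Delta\,d^2,$$
which proves the theorem. □

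These results combine into the alternative on which the algorithm rests: either the cut is deep, or a short step reduces the gap.

**Theorem 3.4.** There is a constant $W\ge1$, depending only on $q$, with the following property. Let $\|y-x^*\|\le3$, and let $e$ be a normal at $y$ of depth $D\le d$, where $0<d\le1$. Suppose that one of these conditions holds:

(a) $\Delta\ge Wd^{4q/(q+2)}$;

(b) $q=4$, and either $h>0$ and $\Delta\ge Wh^{-4}d^4$, or $h=0$ and $\Delta\ge Wd^4$;

(c) $q=120$ and $\Delta\ge Wd^4$.

Then there is a $t\in[0,d^{61/60}]$ such that
$$f(y-te)-f^*\le(1-d^2)\Delta.$$

**Proof.** We first treat (a) and (c). Suppose that the section is flat. Lemma 2.2 gives
$$d>w=c_0\Delta^{(q+2)/(4q)},$$
which contradicts (a) when $W$ is large. Under (c), Theorem 3.3 shows that (14) fails when $W$ is large, and this is the desired conclusion.

Suppose that the section is curved. By (5) and Theorem 3.2,
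$$G_v(1,0)\ge cA^{4/q}\Delta/d.$$
Take $t=d(\Delta/A)^{1/2}$. Then $t\le d\Delta^{1/4}$, so $t\le\sqrt A$ and, by (6), $t\le d^{3/2}$. Theorem 3.2 gives
$$G(1,-t)\le\Delta\big(1-cA^{4/q-1/2}\Delta^{1/2}+Cd^2\big).$$
Under (c), $A^{4/q-1/2}\ge1$. Under (a), we use $A^{4/q-1/2}\ge A^{2/q}\ge\Delta^{1/q}$. In both cases,
$$A^{4/q-1/2}\Delta^{1/2}\ge\sqrt W\,d^2,$$
and the conclusion follows for large $W$.

Now consider (b). If $h=0$, then (3) and (6) give $\Delta\le d^4/12$, so the condition cannot hold. If $h>0$, then (6) gives $\Delta\ge Wh^{-4}\Delta^2$, that is, $\Delta\le h^4/W$. For large $W$, Corollary 3.1 and (5) imply
$$G_v(1,0)\ge ch^2\Delta/d.$$
With $t=d\sqrt\Delta\le d^2$, we obtain
$$G(1,-t)\le\Delta\big(1-ch^2\sqrt\Delta+d^2/2\big).$$
Since $h^2\sqrt\Delta\ge\sqrt W\,d^2$, the conclusion follows again. □

## 4. Minimizing a Smooth Quasiconvex Function

The algorithm uses the following *bisection of order $m$ from $p$ to $p'$*. Start with the segment $[p,p']$, and obtain a normal $e$ at its midpoint. If $\langle e,p'-p\rangle\ge0$, keep the half nearer to $p$. Otherwise, keep the other half. After $m$ halvings, return the endpoint $y$ nearer to $p'$, together with the normal $e$ found there. If $y=p'$, one more call supplies the normal.

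By the definition of a normal, each retained segment contains a minimizer of $f$ on $[p,p']$. Hence, if $f$ is $L$-Lipschitz on $[p,p']$,
$$f(y)\le\min_{[p,p']}f+2^{-m}L\|p'-p\|,\qquad\langle e,p'-y\rangle\ge0.\tag{20}$$

The algorithm is as follows. Let $x_1=z_1=0$. For $k=1,2,\dots$, put
$$m_k=\lceil4\log_2(k+1)\rceil,\qquad T_k=\frac{R}{\sqrt k\,\log(k+2)},$$
and perform three steps.

*Step 1.* Obtain $y_k$ and its normal $e_k$ by bisection of order $m_k$ from $x_k$ to $z_k$.

*Step 2.* Let $z_{k+1}$ be the projection of $z_k-Rk^{-1/2}e_k$ onto the ball $\{z\mid\|z\|\le R\}$.

*Step 3.* Obtain $x_{k+1}$ by bisection of order $m_k$ from $y_k$ to $y_k-T_ke_k$.

The output $\hat x_k$ is a best point among $y_1,\dots,y_k$. Iteration $k$ uses at most $2m_k+2$ oracle calls. The numbers $q$, $M$, and $h$ need not be known.

Coupling two sequences by a line search is an established device (Refs. 7–9), and Step 2 is the normalized step of Ref. 2. The view of acceleration as a balance between two kinds of progress is that of Allen-Zhu and Orecchia (Ref. 14). The new ingredient is Theorem 3.4, which supplies this balance without assuming convexity or (1).

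**Theorem 4.1.** Under Assumption $(A_q)$, the following bounds hold for all $n$, all $k\ge1$, and all choices of normals.

(a) With a constant $C_q$ depending only on $q$,
$$f(\hat x_k)-f^*\le C_qM\,k^{-2q/(q+2)}.$$

(b) With an absolute constant $C$,
$$f(\hat x_k)-f^*\le\begin{cases}CMh^{-4}k^{-2},&\text{if }h>0,\\ CMk^{-2},&\text{if }h=0.\end{cases}$$

(c) If $q\ge120$, then, with an absolute constant $C$,
$$f(\hat x_k)-f^*\le CMk^{-2}.$$

**Proof.** We may take $q=4$ in (b) and $q=120$ in (c). The algorithm commutes with the rescaling of Section 2, so let $R=1$ and $M=3^{-q}$. Once some $y_k$ is a minimizer, there is nothing more to prove. We therefore consider only indices before this happens, and write
$$\Delta_k=f(y_k)-f^*>0,\qquad D_k=\langle e_k,y_k-x^*\rangle>0.$$

We first bound the iterates. Since $\|z_k-x^*\|\le2$ and $D_k>0$,
$$\|y_k-x^*\|\le\max\{2,\|x_k-x^*\|\},$$
$$\|y_k-te_k-x^*\|^2\le\|y_k-x^*\|^2+T_k^2,\qquad0\le t\le T_k.$$
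As $\sum_kT_k^2<5$, all search segments lie within distance 3 of $x^*$. On that ball, $\|\nabla f\|\le3M\le1/27$ and $f-f^*\le1$. Thus (20) gives
$$\Delta_{k+1}\le\min_{0\le t\le T_k}\big(f(y_k-te_k)-f^*\big)+2k^{-4}\le\Delta_k+2k^{-4}.\tag{21}$$

Next, we count the deep cuts. By (20), $\langle e_k,z_k-x^*\rangle\ge D_k$. Since projection does not increase the distance to $x^*$,
$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-2k^{-1/2}D_k+k^{-1}.$$
Summing over a block $K\le k<2K$, we find
$$2\sum_{k=K}^{2K-1}k^{-1/2}D_k\le5.$$
An index with $D_k>10k^{-1/2}$ contributes more than $10/K$ to the left side. Hence at least $K/2$ indices of the block satisfy
$$D_k\le d_k:=10k^{-1/2}.\tag{22}$$

Choose an absolute constant $K_0\ge100$ such that $d_k^{61/60}\le T_k$ for all $k\ge K_0$, and let $K\ge K_0$. Write the relevant condition of Theorem 3.4 as $\Delta\ge W'd^{\nu}$. Here $\nu\le4$, and $W'\ge1$ equals $W$ or $Wh^{-4}$.

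If $\Delta_k<W'd_k^\nu$ for some $k$ in the block, then (21) gives
$$\Delta_{2K}\le10^4W'K^{-\nu/2}+2K^{-3}.$$
Otherwise, Theorem 3.4 applies at every index satisfying (22), and gives
$$\Delta_{k+1}\le(1-50/K)\Delta_k+2k^{-4}.$$
In that case, $\Delta_{2K}\le\exp(-25)\Delta_K+2K^{-3}$. In both cases,
$$\Delta_{2K}\le\Delta_K/8+CW'K^{-\nu/2}.$$
Since $2^{\nu/2}\le4$, induction yields $\Delta_K\le CW'K^{-\nu/2}$ for $K=K_0,2K_0,4K_0,\dots$. The values $f(\hat x_k)-f^*$ are nonincreasing and at most 1. They therefore satisfy the same bound for every $k$, with a larger constant. Undoing the rescaling completes the proof. □

In case (c), an error of at most $\epsilon\le M/2$ is reached with
$$O\big(\sqrt{M/\epsilon}\,\log(M/\epsilon)\big)$$
oracle calls. This is optimal up to the logarithm. Indeed, for every deterministic first-order method and every $k$, in sufficiently high dimension, there is a convex quadratic with $\|\nabla^2f\|\le1$ and $\|x^*\|\le1$ on which the error after $k$ calls is at least $c/k^2$ (Refs. 6 and 15). Such a quadratic satisfies every $(A_q)$ with $R=M=1$.

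The next theorem shows that four derivatives are needed in (b). Its proof adapts the resisting oracle of Ref. 6.

**Theorem 4.2.** Let $2\le\sigma<4$, $k\ge1$, $n\ge2k+2$, and $r=1/(4\sqrt{k+1})$. Consider a deterministic method that makes $k$ queries, each of which may return the value and all derivatives of $f$. There is a $C^\infty$ pseudoconvex function $f$ on $E^n$, with minimizer $x^*$, such that
$$\|x^*\|=1,\qquad\nabla^2f(x^*)=0,\qquad\|\nabla^jf\|\le Cr^{\sigma-j}\quad(j=2,3,4),$$
and the output of the method has error at least $r^\sigma$. The constant $C$ is absolute.

**Proof.** Treat the output as a further query. Put $m=k+1$, $\gamma=m^{-1/2}=4r$, and $\mu=\gamma/32$. After the query $x_i$, choose a unit vector $u_i$ orthogonal to $x_1,\dots,x_i$ and to $u_1,\dots,u_{i-1}$. Define
$$x^*=-\gamma\sum_{i=1}^mu_i,\qquad l_0(x)=\|x\|-2,\qquad l_i(x)=\langle u_i,x\rangle+\frac\gamma2-\frac{i\gamma}{4m}.$$
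Let $\varphi$ be the convolution of the convex 1-Lipschitz function
$$\max\{\mu\|x-x^*\|,\ l_0(x),\dots,l_m(x)\}$$
with a fixed radial mollifier of radius $\gamma/(32m)$. The convolution of the norm with this mollifier is radial and strictly convex. It thus has the form $\kappa(\|x\|)$, with $\kappa$ strictly increasing.

All the $l_i$ are negative within distance $\gamma/2$ of $x^*$. Hence
$$\varphi(x)\ge\mu\kappa(\|x-x^*\|),\qquad\text{with equality if }\|x-x^*\|\le r.\tag{23}$$
Fix a smooth nondecreasing function $\Phi$ that vanishes near 0 and equals 1 on $[1,\infty)$. Put $\Psi(t)=\sqrt{1+t^2}-1$, and define
$$f(x)=r^\sigma\Phi\big(\|x-x^*\|^2/r^2\big)+\delta\,\Psi\big(\varphi(x)-\mu\kappa(0)\big).$$
Choose $\delta>0$, depending only on $k$ and $n$, so that the derivatives of orders 2 to 4 of the last term are at most $r^2$. The stated derivative bounds follow, and $f(x^*)=0$ and $\nabla^2f(x^*)=0$.

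By (23), $f$ is an increasing function of $\varphi$, and hence is quasiconvex. For $x\ne x^*$, the gradient of the second term is nonzero, and the gradient of the first is a nonnegative multiple of it. Thus $f$ is pseudoconvex.

It remains to check that the answer at $x_i$ depends only on $u_1,\dots,u_i$. We have $l_i(x_i)\ge\gamma/4$, and
$$l_j(x_i)\le l_i(x_i)-\gamma/(4m),\qquad j>i.$$
Considering separately $\|x_i\|\le3$ and $\|x_i\|\ge3$, we also get
$$\mu\|x_i-x^*\|\le\max\{l_0(x_i),l_i(x_i)\}-\gamma/8.$$
So, near $x_i$, the function $\varphi$ is the convolution of $\max\{l_0,\dots,l_i\}$ with the mollifier. Moreover, $\langle u_i,x_i-x^*\rangle=\gamma>r$, so the first term of $f$ equals $r^\sigma$ near $x_i$. The construction is therefore consistent, and $f(x_i)\ge r^\sigma$ for all $i\le m$. □

With $\sigma=2$, the theorem shows that the classical rate $k^{-1}$ is optimal when only the Hessian is bounded. With $\sigma=3$, bounded second and third derivatives permit at best $k^{-3/2}$. For $3<\sigma<4$, these derivatives are bounded and
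$$\|\nabla^3f(x)-\nabla^3f(y)\|\le C\min\{r^{\sigma-3},\,r^{\sigma-4}\|x-y\|\}\le C\|x-y\|^{\sigma-3},$$
while the error is at least $ck^{-\sigma/2}$. Hence no Hölder condition on $\nabla^3f$ with exponent less than one can replace the bound on $\nabla^4f$ in Theorem 4.1(b).

## 5. Application

For polynomials, the derivative bounds in Theorem 4.1(c) are automatic.

**Corollary 5.1.** Let $f$ be a quasiconvex polynomial of degree at most $m$ on $E^n$, with a global minimizer in the ball $\|x\|\le R$. Let $V$ be the maximum of $f-f^*$ on this ball. Then the algorithm satisfies
$$f(\hat x_k)-f^*\le C(m)\,V\,k^{-2},$$
where $C(m)$ depends only on the degree.

**Proof.** Let $\|x\|\le8R$, and let $u$ be a unit vector. Restrict $f-f^*$ to the span of $x$ and $u$. The restriction is a polynomial in at most two variables, bounded by $V$ on the ball of radius $R$. Equivalence of norms on such polynomials gives
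$$R^j\,|\nabla^jf(x)[u,\dots,u]|\le C(m)V,\qquad2\le j\le m.$$
Higher derivatives vanish. By polarization, $(A_{120})$ holds with $M=C(m)V$, unless $V=0$, which is trivial. Apply Theorem 4.1(c). □

Theorem 4.1 also covers composite costs $f=g\circ\varphi$, with $\varphi$ convex and $g$ nondecreasing, which are the building blocks of the application in Ref. 1. Neither $g$ nor $\varphi$ has to be known, and no lower bound on $g'$ is needed. Only the composite must satisfy $(A_q)$. The functions in Theorem 4.2 have this form, so four derivatives are needed even in this subclass.

## 6. Concluding Remarks

We have extended the accelerated rate from convex functions to sufficiently smooth quasiconvex functions. The constants obtained are large, and no claim is made about practical efficiency.

Three questions remain. The first is to find the least order $q$ for which the rate $k^{-2}$ holds uniformly in $h$. It lies between 4 and 120, and we have not tried to optimize the upper value. Curved sections require only $q\ge8$, so the rest of the loss comes from Theorem 3.3. The second is whether the logarithm caused by the bisections can be removed.

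The third concerns constraints. Our proof uses the inequality $f\ge f^*$ on both sides of the segment from $x^*$ to $y$, and this may fail when $x^*$ is only a constrained minimizer. Whether the accelerated rate holds under the linear constraints considered in Ref. 1 is open.
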